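\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Entrywise accuracy for $M$-tensor equations]{Sharp entrywise perturbation bounds and accurate computation for $M$-tensor equations given by triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 15A69, 65G50, 68Q25}

\keywords{$M$-tensor; Extremal nonnegative solutions; Triplet representation; Entrywise perturbation bound; High relative accuracy; Polynomial time.}

\begin{abstract}
Let $\A$ be a nonsingular $M$-tensor of order $m\ge 3$ and dimension $n$, given by a triplet: its off-diagonal elements, a vector $v>0$, and the vector $w=\A v^{m-1}\ge 0$. For $b\ge 0$, we prove that relative errors of size $\eps$ in the off-diagonal elements, in $w$ and in $b$ cause relative errors of at most $2N\eps/(m-1)+O(\eps^2)$ in every element of the minimal and maximal nonnegative solutions of $\A x^{m-1}=b$. Here $N=((m-1)^n-1)/(m-2)$, however close $\A$ is to being singular. If the tensor is symmetric before and after the perturbation, we can take $N=1+(m-1)(n-1)$. Both values are best possible. When $b$ has negative elements, the effect on the maximal solution is bounded by that of rescaling the positive part of $b$. We also give algorithms that run in polynomial time in the bit model, even for floating-point triplets whose exponents are written in binary. For $b\ge 0$ they compute both extremal solutions to any entrywise relative accuracy. For general $b$ they either detect that there is no nonnegative solution, or compute the maximal one up to an entrywise relative change of $b$.
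\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

This paper is about the accuracy with which one can solve
\begin{equation}\label{Teq}
\A x^{m-1}=b, \qquad x\ge 0.
\end{equation}
Here $b\in{\mathbb R}^n$, $\A=(a_{i_1\ldots i_m})$ is a real tensor of order $m\ge 3$ and dimension $n$, and
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n]=\{1,\ldots,n\}.
$$
Inequalities, products and functions of vectors are understood elementwise. We write $\one$ for the vector of ones, $b^+=\max(b,0)$, $b^-=\max(-b,0)$ and $|b|=b^++b^-$. Throughout, $r=m-1$.

A $Z$-tensor has no positive off-diagonal element. A nonsingular $M$-tensor has the form $s{\mathcal I}-{\mathcal C}$, where ${\mathcal I}$ is the identity tensor, ${\mathcal C}\ge 0$, and $s$ exceeds the spectral radius of ${\mathcal C}$. Equivalently, it is a $Z$-tensor with $\A x^{m-1}>0$ for some $x>0$ \cite{DQW13}. For such a tensor and $b>0$, equation \eqref{Teq} has exactly one positive solution \cite{DW16}. For other $b$ it can have many nonnegative solutions, and we rely on two facts about them.
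\begin{enumerate}
\item[(E1)] If $b\ge 0$, the set $\{x\ge 0 \mid \A x^{m-1}\ge b\}$ has a least element $x_{\min}(\A,b)$, and this element solves \eqref{Teq} \cite{LQX17,G22}.
\item[(E2)] If $b\in{\mathbb R}^n$ and the set $\{x\ge 0\mid \A x^{m-1}\le b\}$ is nonempty, it has a greatest element $x_{\max}(\A,b)$, and this element solves \eqref{Teq} \cite{LGW18,G22}.
\end{enumerate}
These are the extremal solutions. Guo \cite{G22} showed that monotone fixed-point iterations compute them, and determined the direction in which they move when an element of $\A$ or $b$ is changed. We determine how far they can move. The answer depends on how the tensor is specified.

\begin{definition}
A triplet $(\B,v,w)$ represents the $Z$-tensor $\A$ if $-\B$ is the off-diagonal part of $\A$, $v>0$, and $w=\A v^{m-1}\ge 0$.
\end{definition}

A triplet determines the diagonal of $\A$, and every nonsingular $M$-tensor has a triplet. For a diagonally dominant tensor one can take $v=\one$.

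\begin{example}\label{ex1}
For small $\delta>0$, the system
$$
(1+\delta)x_1^2-x_1x_2=\delta,\qquad (1+\delta)x_2^2-x_1x_2=\delta
$$
has the solution $\one$. Changing the diagonal elements to $1+2\delta$ divides the solution by $\sqrt 2$. So the elements of the tensor determine the solution poorly. Suppose instead that the tensor is given by its triplet with $v=\one$ and $w=\delta\one$. Theorem \ref{main} shows that relative errors $\eps$ in $\B$, $w$ and $b$ cause relative errors of at most $3\eps+O(\eps^2)$ in $x$, uniformly in $\delta$.
\end{example}

For matrices this phenomenon is well understood. Following the work of O'Cinneide on Markov chains \cite{OC93}, Alfa, Xue and Ye \cite{AXY02a} proved that a triplet determines every element of the inverse of an $M$-matrix to high relative accuracy. For $b\ge 0$, errors in the data are amplified by at most about $2n$ in the solution, whatever the condition number. A variant of the Grassmann--Taksar--Heyman (GTH) algorithm computes the solution with an error that is also independent of the condition number \cite{GTH85,AXY02b}. These results underlie accurate algorithms for several nonlinear problems, including $M$-matrix Riccati equations \cite{XXL12} and multilinear PageRank \cite{NP25}; see \cite{INP26} for a recent account. For \eqref{Teq}, linear and quadratic convergence theorems are available under various assumptions \cite{DW16,G22,HLQZ18,LXG21}, but we know of no perturbation bound that is independent of the data.

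We prove such a bound and find the best constant in it. For $b\ge 0$, errors in $\B$, $w$ and $b$ are amplified by at most $2N/r$ to first order, where
$$
N=1+r+\cdots+r^{n-1}.
$$
The growth in $n$ is exponential, unlike that for matrices. For symmetric tensors and symmetric perturbations, the best value drops to $N=1+r(n-1)$, so the amplification is less than $2n$ for every order. When $b$ has negative elements, an arbitrarily small perturbation can destroy all solutions. In that case we show that perturbing the triplet does no more to the maximal solution than rescaling $b^+$, with the same constants $N$. We do not assume irreducibility, positivity of the solution, or nonsingularity of a Jacobian.

The matrix bound can be read off from formulas that express the minors as polynomials in the triplet with nonnegative coefficients. We have no such formulas for \eqref{Teq}. Instead, we deform the vectors in (E1) and (E2) while the data change, in a way that preserves the defining inequalities. This is done in Section \ref{sec2}. In Section \ref{sec3}, we use the bound to compute the extremal solutions from a floating-point triplet in polynomial time. The error is an entrywise relative error in $x$ when $b\ge 0$, and an entrywise relative change of $b$ in general. Section \ref{sec4} lists what remains open.

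\section{Entrywise perturbation bounds}
\label{sec2}

Let $(\B,v,w)$ represent $\A$. We use the variables $y_i=(x_i/v_i)^r$, a scaled form of the substitution in \cite{LXG21}. For $\alpha=(i_2,\ldots,i_m)\in[n]^r$, put
$$
y^\alpha=(y_{i_2}\cdots y_{i_m})^{1/r},\qquad c_{i\alpha}=\B_{ii_2\ldots i_m}v_{i_2}\cdots v_{i_m}.
$$
Then $\A x^{m-1}=T(y)$, where
\begin{equation}\label{Tdef}
T(y)_i=w_iy_i+\sum_\alpha c_{i\alpha}(y_i-y^\alpha).
\end{equation}
The map $T$ is positively homogeneous of degree one, and its components are convex. We call $T$ nonsingular if $\A$ is a nonsingular $M$-tensor. In that case $Y(b)$ denotes the maximal nonnegative solution of $T(y)=b$, if there is one. A tilde marks the objects that belong to a second equation.

\begin{definition}
Let $\kappa\ge 1$. The equations $T(y)=b$ and $\tilde T(y)=\tilde b$ are $\kappa$-close if, for some $p>0$, each of $\tilde c_{i\alpha}$, $\tilde w_i$, $\tilde b_i$ equals the corresponding number $c_{i\alpha}$, $w_i$, $b_i$ times a factor in $[p,\kappa p]$.
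\end{definition}

This relation is symmetric. Relative errors of at most $\eps<1$ in $\B$, $w$ and $b$ give $\kappa=(1+\eps)/(1-\eps)$. If $v$ has such errors too, we can take the $m$th power of this number.

\begin{thm}\label{main}
Let $T$ be nonsingular, and let $T(y)=b$ and $\tilde T(y)=\tilde b$ be $\kappa$-close. Put $N=1+r+\cdots+r^{n-1}$, or $N=1+r(n-1)$ if $\A$ and $\tilde\A$ are both symmetric. Then $\tilde T$ is nonsingular, and the following statements hold.
\begin{enumerate}
\item Let $b\ge 0$. If $y$ and $\tilde y$ are the two minimal nonnegative solutions, or the two maximal ones, then
\begin{equation}\label{forward}
\kappa^{-N}y\le \tilde y\le \kappa^N y.
\end{equation}
\item For every $b\in{\mathbb R}^n$,
$$
Y(\kappa^{-N}b^+-b^-)\le \tilde Y(\tilde b)\le Y(\kappa^Nb^+-b^-).
$$
In each inequality, the vector on the right exists whenever the vector on the left does.
\end{enumerate}
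\end{thm}

The proof needs three lemmas. For $D\in{\mathbb R}^n$ and $\alpha=(i_2,\ldots,i_m)$, let $D_\alpha$ be the average of $D_{i_2},\ldots,D_{i_m}$.

\begin{definition}
Let $y>0$, $g=T(y)$ and $U_i=\sum_\alpha c_{i\alpha}(y^\alpha-y_i)^+$. For a real number $N\ge 1$, an $N$-potential for $T$ at $y$ is a pair $D,\mu\in[0,N-1]^n$ such that
\begin{equation}\label{pot}
\sum_\alpha c_{i\alpha}y^\alpha(D_\alpha-D_i)\ge U_i+(D_i-\mu_i)g_i,\qquad i\in[n].
\end{equation}
\end{definition}

The first lemma shows that a potential gives a direction in which to move $y$ as the coefficients change.

\begin{lem}\label{deform}
For $0\le t\le\log\kappa$, let $T_t$ have the coefficients $c_{i\alpha}e^{\sigma_{i\alpha}t}$ and $w_ie^{\sigma_it}$, where $\sigma_{i\alpha},\sigma_i\in[0,1]$. Put $\tilde T=T_{\log\kappa}$. Let $y>0$, and suppose that every $T_t$ has an $N$-potential at every point of the box $[y,\kappa^{N-1}y]$. Then this box contains vectors $y'$ and $y''$ with
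\begin{equation}\label{two}
\tilde T(y')\le \kappa^NT(y)^+-\kappa T(y)^-,\qquad
\tilde T(y'')\ge T(y)^+-\kappa^{N-1}T(y)^-.
\end{equation}
\end{lem}

\begin{proof}
Let $z$ be in the box, and let $g,U,D,\mu$ belong to $T_t$ at $z$. The negative terms in \eqref{Tdef} add up to $-U_i$, and the positive ones to $U_i+g_i$. Hence $E=\partial T_t(z)/\partial t$ satisfies $-U\le E\le U+g$. Writing $c_{i\alpha}(t)$ for the coefficients of $T_t$, we obtain from \eqref{pot}
$$
\frac{d}{dh}T_{t+h}(ze^{hD})_i\Big|_{h=0}
=E_i+D_ig_i-\sum_\alpha c_{i\alpha}(t)z^\alpha(D_\alpha-D_i)\le(1+\mu_i)g_i .
$$
Therefore
$$
T_{t+h}(ze^{hD})\le\phi_h(T_t(z))+Ch^2\one,\qquad \phi_h(s)=(1+Nh)s^+-(1+h)s^-.
$$
The constant $C$ is uniform, because $z$, $D$ and the coefficients are bounded.

Start at $z=y$ and take $k$ such steps with $h=(\log\kappa)/k$. All the points stay in the box. The function $\phi_h$ is increasing and has Lipschitz constant $1+Nh$. So the last point $z$ satisfies
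$$
\tilde T(z)\le(1+Nh)^kT(y)^+-(1+h)^kT(y)^-+Ckh^2(1+Nh)^k\one .
$$
Any limit point as $k\to\infty$ can serve as $y'$.

For $y''$, we move in the direction $(N-1)\one-D$ instead. The derivative is then
$$
E_i+(N-1-D_i)g_i+\sum_\alpha c_{i\alpha}(t)z^\alpha(D_\alpha-D_i)\ge(N-1-\mu_i)g_i\ge-(N-1)g_i^- .
$$
The same argument applies, with the inequalities reversed and with $\phi_h(s)=s^+-(1+(N-1)h)s^-$.
\end{proof}

\begin{lem}\label{general}
Every map of the form \eqref{Tdef} has an $N$-potential at every $y>0$, with $N=1+r+\cdots+r^{n-1}$.
\end{lem}

\begin{proof}
Put $u=y^{1/r}$, and number the indices so that $u_1\le\cdots\le u_n$. Let $\zeta_1=0$ and $\zeta_i=u_{i-1}/u_i$ for $i\ge 2$. Define
$$
D_i=\sum_{l=2}^ir^{l-1}(1-\zeta_l),\qquad \lambda_i=r^{i-2}\zeta_i,\qquad \mu_i=D_i+\lambda_i .
$$
We have $D_i+r\lambda_i\le r+\cdots+r^{i-1}$, where the sum is empty for $i=1$. Thus $D,\mu\in[0,N-1]^n$. Multiplying by $(r-1)/r$ and using $r\ge 2$, we also get
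\begin{equation}\label{budget}
1+\lambda_i+\frac{r-1}{r}D_i\le r^{i-1}.
\end{equation}
For $j>i$,
$$
D_j-D_i\ge r^i\sum_{l=i+1}^j(1-\zeta_l)\ge r^i\left(1-\frac{u_i}{u_j}\right).
$$
For $j<i$,
$$
D_i-D_j=\sum_{l=j+1}^ir^{l-1}u_{l-1}\left(\frac1{u_{l-1}}-\frac1{u_l}\right)\le r\lambda_i\left(\frac{u_i}{u_j}-1\right).
$$

Fix $i$ and $\alpha$. Let $\pi_+\le 1$ be the product of $u_i/u_j$ over the indices $j>i$ in $\alpha$, counted with multiplicity. Let $\pi_-\ge1$ be the same product over the indices $j<i$. Then $\pi_+\pi_-=y_i/y^\alpha$. Write $D_\alpha-D_i=\Delta_+-\Delta_-$, where $\Delta_+\ge 0$ comes from the first group of indices and $\Delta_-\ge 0$ from the second. The last two displays give
$$
\Delta_+\ge r^{i-1}(1-\pi_+),\qquad \Delta_-\le\lambda_i(\pi_--1).
$$
If $\pi_+<1$, the second group has at most $r-1$ members, so we also have $\Delta_-\le(r-1)D_i/r$. In all cases, therefore,
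$$
\Delta_-\le\pi_+\lambda_i(\pi_--1)+(1-\pi_+)\frac{r-1}{r}D_i .
$$
With \eqref{budget}, this yields $D_\alpha-D_i\ge(1-\pi_+)+\lambda_i(1-\pi_+\pi_-)$. Hence
\begin{equation}\label{termwise}
D_\alpha-D_i\ge\left(1-\frac{y_i}{y^\alpha}\right)^++\lambda_i\left(1-\frac{y_i}{y^\alpha}\right).
\end{equation}
Multiply by $c_{i\alpha}y^\alpha$ and sum over $\alpha$. The right side becomes $U_i+\lambda_i(w_iy_i-g_i)$, which is at least $U_i-\lambda_ig_i$. This is \eqref{pot}.
\end{proof}

For symmetric tensors a much smaller potential exists. We find it by combining the max-flow min-cut theorem with Thomson's principle for electrical networks \cite{DS84}.

\begin{lem}\label{symmetric}
If $\A$ is symmetric, then $T$ has an $N$-potential at every $y>0$, with $N=1+r(n-1)$.
\end{lem}

\begin{proof}
Condition \eqref{pot} is unchanged when component $i$ of $T$ is multiplied by $v_i$. So we may assume that $c_\iota$, $\iota=(i_1,\ldots,i_m)$, is symmetric in all $m$ indices. Put $u=y^{1/r}$ and $u_\iota=u_{i_1}\cdots u_{i_m}$, and define
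$$
C_{jl}=\sum_{\iota:\ i_1=j,\ i_2=l}c_\iota u_\iota,\qquad
(L\Phi)_j=u_jg_j^+\Phi_j+\sum_lC_{jl}(\Phi_j-\Phi_l),\qquad F=U+g^+ .
$$
The matrices $C$ and $L$ are symmetric. Form a network on $[n]\cup\{0\}$ in which the arc $j\to l$ has capacity $rC_{jl}(1/u_j-1/u_l)^+$ and the arc $j\to0$ has capacity $g_j^+$. We claim that, for each $i$, it carries a flow of value $F_i$ from $i$ to $0$.

Consider one tuple $\iota$, and put $\xi_p=u_{i_p}$ and $\gamma_p=u_\iota/\xi_p-\xi_p^r$. For every set $K\subseteq[m]$ of positions,
\begin{equation}\label{cut}
\sum_{p\in K}\gamma_p\le u_\iota\sum_{p\in K,\ q\notin K}\left(\frac1{\xi_p}-\frac1{\xi_q}\right)^+ .
\end{equation}
To see this, write
$$
\gamma_p=\frac{u_\iota}{\xi_p}\Big(1-\prod_{q\notin K}\frac{\xi_p}{\xi_q}\Big)
+\Big(\xi_p^{m-|K|}\prod_{q\in K\setminus\{p\}}\xi_q-\xi_p^r\Big).
$$
The first bracket is at most $\sum_{q\notin K}(1-\xi_p/\xi_q)^+$. The second brackets have a nonpositive sum over $p\in K$, by the arithmetic-geometric mean inequality.

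Now let $H\subseteq[n]$ contain $i$. To bound the capacity of the cut $H$ from below, we may assume $u_j\ge u_i$ for all $j\in H$, since removing the other indices does not increase the capacity. For each $\iota$, let $K$ consist of the positions with $i_p\in H\setminus\{i\}$, together with those for which $i_p=i$ and $\gamma_p>0$. Multiply \eqref{cut} by $c_\iota/m$ and sum over $\iota$. Pairs with $i_q=i$ contribute nothing on the right. By symmetry we obtain
$$
U_i+\sum_{j\in H\setminus\{i\}}(w_jy_j-g_j)\le\sum_{j\in H,\ l\notin H}rC_{jl}\left(\frac1{u_j}-\frac1{u_l}\right)^+ .
$$
Adding $\sum_{j\in H}g_j^+$ shows that the cut has capacity at least $F_i$. This proves the claim.

Let $f$ be such a flow. Summing over the arcs of positive capacity, and using first the capacity bounds and then conservation of flow, we get
$$
\sum\frac{f_{jl}^2}{C_{jl}}+\sum\frac{f_{j0}^2}{u_jg_j^+}
\le r\sum f_{jl}\left(\frac1{u_j}-\frac1{u_l}\right)+\sum\frac{f_{j0}}{u_j}\le\frac{rF_i}{u_i}.
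$$
For every $\Phi\in{\mathbb R}^n$ we have $F_i\Phi_i=\sum f_{jl}(\Phi_j-\Phi_l)+\sum f_{j0}\Phi_j$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{thomson}
u_iF_i\Phi_i^2\le r\,\Phi^TL\Phi .
\end{equation}

We now solve $L\Phi=uU$ on each connected component of the graph of $C$. If $g^+$ vanishes on the component, the claim shows that $U$ does too, and we take $\Phi=0$ there. Otherwise the block of $L$, again denoted by $L$, is a nonsingular $M$-matrix with $L\one=ug^+$. Then $\Phi=L^{-1}(uU)\ge 0$ and $\Phi+\one=L^{-1}(uF)$. The maximum principle gives $(L^{-1})_{ki}\le(L^{-1})_{ii}$, so
$$
\Phi_k+1\le\sum_iu_iF_i(L^{-1})_{ii}.
$$
Each term is at most $r$, by \eqref{thomson} applied to column $i$ of $L^{-1}$. For an index with the largest $u_i$ in the component we have $U_i=0$, and the term is at most $(L^{-1}(ug^+))_i=1$. Hence $0\le\Phi\le(N-1)\one$.

Finally, let $D=(N-1)\one-\Phi$. By symmetry, the left side of \eqref{pot} equals
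$$
\frac1{u_i}\sum_lC_{il}(\Phi_i-\Phi_l)=U_i-g_i^+\Phi_i .
$$
So \eqref{pot} holds with $\mu_i=N-1$ when $g_i>0$, and $\mu_i=D_i$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
After dividing the second equation by $p$, we may assume $p=1$. Then $T$ and $\tilde T$ are joined by a family $T_t$ as in Lemma \ref{deform}, obtained by geometric interpolation of the two triplets. This interpolation preserves symmetry. By Lemmas \ref{general} and \ref{symmetric}, vectors $y',y''\in[y,\kappa^{N-1}y]$ satisfying \eqref{two} exist for every $y>0$. By taking limits, they exist for every $y\ge0$.

If $y>0$ and $T(y)>0$, then $\tilde T(y'')>0$. So $\tilde T$ is nonsingular.

If $y=Y(\kappa^{-N}b^+-b^-)$, then $y'\ge y$ and $\tilde T(y')\le b^+-\kappa b^-\le\tilde b$. The first inequality in statement 2 follows from (E2). The second is the first applied to the $\kappa$-close equations $\tilde T(y)=\kappa^N\tilde b^+-\tilde b^-$ and $T(y)=\kappa^Nb^+-b^-$, in this order. For $b\ge0$, homogeneity turns statement 2 into \eqref{forward} for the maximal solutions.

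If $b\ge 0$ and $y$ is the minimal solution, then $\tilde T(\kappa y'')\ge\kappa b\ge\tilde b$. By (E1), the minimal solution $\tilde y$ satisfies $\tilde y\le\kappa y''\le\kappa^Ny$. Exchanging the two equations gives the other inequality.
\end{proof}

The next lemma lets us recognize a maximal solution.

\begin{lem}\label{compare}
Let $T$ be nonsingular and $b\ge0$. If $y>0$, $z\ge0$ and $T(z)\le b\le T(y)$, then $z\le y$. In particular, a positive solution is maximal, and $T(z)\le0$ with $z\ge 0$ implies $z=0$.
\end{lem}

\begin{proof}
Put $a_i=w_i+\sum_\alpha c_{i\alpha}>0$ and $f_i(y)=b_i+\sum_\alpha c_{i\alpha}y^\alpha$. Choose $y^0>0$ with $T(y^0)>b$, and let $\hat y=y^{1-\theta}(y^0)^\theta$ with $0<\theta<1$. By H\"older's inequality, $f(\hat y)\le f(y)^{1-\theta}f(y^0)^\theta<a\hat y$. Suppose that $t=\max_jz_j/\hat y_j>1$, with the maximum attained at $i$. Then $a_iz_i\le f_i(z)\le tf_i(\hat y)<a_iz_i$, a contradiction. So $z\le\hat y$, and we let $\theta\to0$. The last assertion follows by taking $b=0$ and scaling $z$.
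\end{proof}

\begin{thm}\label{sharp}
For all $m\ge3$, $n\ge1$ and $\kappa>1$, neither value of $N$ in \eqref{forward} can be lowered, even if $v=\tilde v=\one$ and $b>0$.
\end{thm}

\begin{proof}
In both constructions $v=w=\one$ and $b=[0,\ldots,0,\beta]^T$, and every nonzero element of $\B$ equals $\eta$.

For the general case, put these elements in the positions $(j,1,\ldots,1,j+1)$ for $j<n$. The equations are $y_n=\beta$ and
$$
y_j=\frac{\eta}{1+\eta}\,y_1^{1-1/r}y_{j+1}^{1/r},\qquad j<n .
$$
They have a positive solution with $y_1=\beta(\eta/(1+\eta))^{r+\cdots+r^{n-1}}$.

For the symmetric case, use all permutations of $(j,\ldots,j,j+1)$ for $j<n$. There is a positive solution whose ratios $\rho_j=x_j/x_{j+1}$ satisfy
$$
\rho_j=\frac{r\eta}{1+r\eta+\eta(1-\rho_{j-1}^r)},\qquad y_n=\frac{\beta}{1+\eta(1-\rho_{n-1}^r)},
$$
where $\rho_0=1$. Thus $y_1\sim\beta(r\eta)^{r(n-1)}$ as $\eta\to0$.

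These solutions are maximal by Lemma \ref{compare}. Replacing $(\eta,\beta)$ by $(\kappa\eta,\kappa\beta)$ gives a $\kappa$-close equation, and multiplies $y_1$ by a factor that tends to $\kappa^N$ as $\eta\to0$. To make the right sides positive, add $t\one$ to both. As $t\to0$, the positive solutions converge to the maximal solutions above \cite{G22}.
\end{proof}

For $S\subseteq[n]$, let $T_S$ be the map of the principal subtensor $\A_S$. It is obtained by keeping the components $i\in S$, deleting the terms with $\alpha\notin S^r$, and adding their coefficients $c_{i\alpha}$ to $w_i$. This operation preserves nonsingularity, symmetry and $\kappa$-closeness.

\begin{cor}
Under the conditions of Theorem \ref{main} with $b\ge0$, every nonnegative solution $y$ of $T(y)=b$ has the same support as exactly one nonnegative solution $\tilde y$ of $\tilde T(y)=\tilde b$, and \eqref{forward} holds for this pair.
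\end{cor}

\begin{proof}
For a vector with support $S$, whether the equations outside $S$ hold depends only on the zero pattern of the data. Apply Theorem \ref{main} and Lemma \ref{compare} to $T_S$ and $\tilde T_S$.
\end{proof}

In the first construction for Theorem \ref{sharp}, the ratio $y_n/y_1$ is doubly exponential in $n$. The next result shows that exponential amplification of small errors requires such a spread.

\begin{cor}
Let $T$ be nonsingular, $b\ge0$, and $T(y)=b$ with $y>0$. Put $\Sigma=\sum_i\log(\max_jy_j/y_i)$. If $n\log\kappa\le1/2$, then the maximal solution $\tilde y$ of any $\kappa$-close equation satisfies \eqref{forward} with $N=2(n+\Sigma)$.
\end{cor}

\begin{proof}
At a point $z>0$, let $D_i=\sum_j(\log z_i-\log z_j)^+$, and let $\lambda_i$ be the number of $j$ with $z_j<z_i$. With $\delta=\log(z^\alpha/z_i)$, convexity gives $D_\alpha-D_i\ge\lambda_i\delta+\delta^+$. Since $\delta\ge1-e^{-\delta}$, we have \eqref{termwise} at $z$, and hence \eqref{pot} with $\mu=D+\lambda$. For $z\in[y,\kappa^{N-1}y]$,
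$$
\mu_i\le\Sigma+n(N-1)\log\kappa+n-1\le N-1 .
$$
So Lemma \ref{deform} applies, once we have normalized to $p=1$. It gives $\tilde T(\kappa^{-N}y')\le\tilde b\le\tilde T(\kappa y'')$. Now use (E2) and Lemma \ref{compare}.
\end{proof}

The smallest real eigenvalue $\tau(\A)$ of a nonsingular $M$-tensor is the supremum of the numbers $\tau$ for which $\A-\tau{\mathcal I}$ is a nonsingular $M$-tensor. It is also determined to high relative accuracy.

\begin{cor}
Under the conditions of Theorem \ref{main}, with $\tilde v=v$ and with $p$ as in the definition of $\kappa$-closeness,
$$
p\kappa^{1-N}\tau(\A)\le\tau(\tilde\A)\le p\kappa^N\tau(\A).
$$
\end{cor}

\begin{proof}
Let $p=1$. If $y>0$ and $T(y)>\tau v^ry$ with $\tau>0$, then \eqref{two} gives $\tilde T(y'')>\tau\kappa^{1-N}v^ry''$. This proves the first inequality, and the second follows by exchanging the tensors.
\end{proof}

\section{Accurate computation of the extremal solutions}
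\label{sec3}

In this section a floating-point number is a number $j2^l$, where the integers $j$ and $l$ are both written in binary. The input lists the nonzero elements of $\B$ with their indices, and the vectors $v$, $w$, $b$, in this format. The order $m$ is given in unary. Running time means the number of bit operations.

In this format the number $\delta$ in Example \ref{ex1} can be doubly exponentially small in the length of the input. The diagonal of $\A$ then has exponentially many digits, so we cannot afford to form it. Floating-point output is needed even for small integer data, as the first construction for Theorem \ref{sharp} shows.

We use two known tools.
\begin{enumerate}
\item[(T1)] From a triplet of a nonsingular $M$-matrix of size $s$, the GTH-like algorithm computes the inverse with $O(s^3)$ additions, multiplications and divisions of nonnegative numbers \cite{GTH85,AXY02b}. One such operation at most doubles the largest error in the logarithms and adds one rounding error. It lengthens exponents by $O(1)$ bits. So the inverse can be found to $k$ bits of entrywise relative accuracy in time polynomial in $k$ and the length of the input.
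\item[(T2)] Suppose that a convex function on a rational cube can be evaluated to any absolute accuracy in polynomial time. Then the ellipsoid method minimizes it to within $2^{-k}$ in time polynomial in $k$, the encoding length of the cube, and the logarithm of a Lipschitz constant \cite[Section 4.3]{GLS88}.
\end{enumerate}

\begin{thm}\label{algpos}
Given a floating-point triplet of a nonsingular $M$-tensor $\A$, a floating-point vector $b\ge0$ and an integer $k\ge1$, one can compute $x_{\min}(\A,b)$ and $x_{\max}(\A,b)$ with relative error at most $2^{-k}$ in every element. The algorithm is deterministic, and its running time is polynomial in $k$ and the length of the input.
\end{thm}

The idea is that the geometric means responsible for ill conditioning have nearly equal arguments. By Theorem \ref{main}, they can be replaced by arithmetic means, which (T1) eliminates accurately. What remains is well conditioned in logarithmic variables, where it is convex as in geometric programming.

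\begin{proof}
Let $\eps=2^{-k}$, $N=1+r+\cdots+r^{n-1}$ and $a_i=w_i+\sum_\alpha c_{i\alpha}$. Choose a power of two $\Omega\ge2$ such that all nonzero numbers $c_{i\alpha}/a_i$, $w_i/a_i$ and $b_i/a_i$ lie in $[1/\Omega,\Omega]$. We can choose it so that $\log_2\Omega$ has polynomially many digits.

\emph{Step 1: the supports.} The Jacobi iteration started at zero increases to $x_{\min}$ \cite{G22}. So the support of $x_{\min}$ is obtained from the support of $b$ by repeatedly adding an index $i$ when $c_{i\alpha}>0$ for some $\alpha$ whose indices are all present.

For $S\subseteq[n]$ and $i\in S$, draw an arc $i\to j$ if $j$ occurs in some $\alpha\in S^r$ with $c_{i\alpha}>0$. Call $S$ supplied if every $i\in S$ has a path, possibly of length zero, to an index with $b_j>0$. The support of any nonnegative solution $y$ is supplied. Otherwise, keeping only the elements of $y$ that have no such path would give a vector $z\ne0$ with $T(z)\le0$, contrary to Lemma \ref{compare}.

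Conversely, let $S$ be supplied. For $0\le l\le n-1$ put $E_l=r+\cdots+r^{n-1-l}$, so that $E_{n-1}=0$ and $E_{l-1}=r(E_l+1)$. Set $z_i=\Omega^{E_l-N}$ if the shortest path from $i\in S$ has length $l$, and $z_i=0$ outside $S$. If $l=0$, then $a_iz_i\le b_i$. If $l>0$, the first arc of the path gives an $\alpha$ with $c_{i\alpha}>0$ and $z^\alpha\ge\Omega z_i$. Hence $T(z)\le b$.

By (E2), the support of $x_{\max}$ is therefore the largest supplied set. We find it by starting from $[n]$ and repeatedly deleting the indices without a path. This is the classical procedure for almost-sure reachability in Markov decision processes; see \cite{CDHS19} for faster ones.

Replace $T$ by $T_S$, where $S$ is the relevant support. We may assume $S\ne\emptyset$. We must now compute a positive solution $y^*$, and Lemma \ref{compare} gives $y^*\ge\Omega^{-N}\one$.

\emph{Step 2: replacing some geometric means.} For each pair $q=(i,\alpha)$ with $c_{i\alpha}>0$, introduce an auxiliary unknown $y_q$. Let $s$ be the total number of unknowns. Define an $s\times s$ substochastic matrix $P$ as follows: $P_{iq}=c_{i\alpha}/a_i$, $rP_{qj}$ is the multiplicity of $j$ in $\alpha$, and all other elements are zero. The system becomes
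\begin{equation}\label{extended}
y_i=\sum_qP_{iq}y_q+b_i/a_i,\qquad y_q=\prod_jy_j^{P_{qj}} .
\end{equation}
Regard $P$ as a Markov chain that is killed at $i$ with probability $w_i/a_i$. Every state has a path to a state with $w_i>0$. Otherwise the indicator vector $z$ of the original indices without such a path would be nonzero and satisfy $T(z)\le0$. Thus $G=(I-P)^{-1}$ exists, and $G\one\le s(r\Omega)^s\one$. The arithmetic-geometric mean inequality gives $y^*\le\Omega G\one$. So we know an integer $R\ge1$, with polynomially many digits, such that $|\log y^*|\le R\one$.

Let $\varphi=(1+R)\one+\log y^*$, so that $\one\le\varphi\le3R\one$. We claim that $P\varphi\le\varphi$. Equality holds at the auxiliary indices. At an original index $i$,
$$
\sum_qP_{iq}(\varphi_q-\varphi_i)\le\sum_qP_{iq}\Big(\frac{y^*_q}{y^*_i}-1\Big)\le1-\sum_qP_{iq}\le\varphi_i\Big(1-\sum_qP_{iq}\Big),
$$
which proves the claim. It follows that $\varphi_j\ge h_{jq}\varphi_q$, where $h_{jq}$ is the probability that the chain reaches $q$ from $j$. The probability of never returning to an auxiliary state $q$ is $d_q=1/G_{qq}=\sum_jP_{qj}(1-h_{jq})$. Hence
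\begin{equation}\label{rigid}
\sum_jP_{qj}|\varphi_j-\varphi_q|=2\sum_jP_{qj}(\varphi_q-\varphi_j)^+\le6Rd_q .
\end{equation}

Put $\delta=\eps/(100r^{s+1}R)$. Using (T1), split the auxiliary indices into a set $H$ on which $d_q\le\delta$ and a set $F$ on which $d_q\ge\delta/2$. For $q\in H$, replace the equation for $y_q$ in \eqref{extended} by
\begin{equation}\label{linear}
\sum_jP_{qj}(y_q-y_j)=0 .
\end{equation}
The new system has the form \eqref{Tdef} in dimension $s$, because $y_j=y^\alpha$ for $\alpha=(j,\ldots,j)$. Its map is bounded below by $y\mapsto(I-P)y$, so it is positive at $G\one$ and hence nonsingular. Let $\hat y$ be its maximal solution.

For $q\in H$ and $P_{qj}>0$, the number $t_{qj}=\log(y^*_j/y^*_q)$ satisfies $|t_{qj}|\le\eta:=6rR\delta$, by \eqref{rigid}. The identity $\sum_jP_{qj}t_{qj}=0$ can be written as
$$
\sum_jP_{qj}\,\frac{t_{qj}}{e^{t_{qj}}-1}\,(y^*_q-y^*_j)=0,
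$$
where the fraction is $1$ if $t_{qj}=0$. All these fractions lie in $[e^{-\eta},e^\eta]$. So $y^*$ is a positive, and hence maximal, solution of a system that is $e^{2\eta}$-close to the new one. Theorem \ref{main} gives
$$
\|\log\hat y-\log y^*\|_\infty\le2\eta r^s\le\eps/8 .
$$

\emph{Step 3: the remaining system.} Let $E$ be the complement of $F$ among all $s$ indices. The new equations indexed by $E$ are linear. With $z=y_F$, they give $y_E=Wz+\beta$, where $W=(I-P_{EE})^{-1}P_{EF}\ge0$ and $\beta\ge0$. The row sums of $I-P_{EE}$ are sums of known nonnegative numbers, so (T1) computes $W$ and $\beta$ to any relative accuracy. If $F=\emptyset$, we are done. Otherwise we must solve $z=\Psi(z)$, where
$$
\Psi_q(z)=\prod_j(Wz+\beta)_j^{P_{qj}},\qquad q\in F .
$$
The components of $\psi(\zeta)=\log\Psi(e^\zeta)$ are convex. Put $\hat\zeta=\log\hat y_F$. Since $\hat y>0$, we have $Wz+\beta>0$ for all $z>0$. So Lemma \ref{compare} shows that $\psi(\zeta)\le\zeta$ implies $\zeta\ge\hat\zeta$.

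We have $\Psi(z)\le Qz+P_{FE}\beta$, where $Q=P_{FE}W$ and $(I-Q)^{-1}=G_{FF}$. Also $\beta\le\hat y_E\le e^{R+1}\one$. Since $G_{q'q}\le G_{qq}\le2/\delta$ for $q\in F$, the elements of $G_{FF}\one$ lie in $[1,2s/\delta]$. Hence $z^0=2e^{R+1}G_{FF}\one$ satisfies
$$
\Psi(z^0)\le z^0-e^{R+1}\one\le(1-\nu)z^0,\qquad \nu=\frac{\delta}{4s}.
$$
Put $\zeta^0=\log z^0$ and $R'=2R+3+\lceil\log_2(2s/\delta)\rceil$. Then $\psi(\zeta^0)\le\zeta^0-\nu\one$ and $\zeta^0-\hat\zeta\le R'\one$.

For any $\zeta$, let $\gamma=\gamma(\zeta)=\max_q(\psi_q(\zeta)-\zeta_q)^+$. By convexity, $\zeta'=(\nu\zeta+\gamma\zeta^0)/(\nu+\gamma)$ satisfies $\psi(\zeta')\le\zeta'$. Thus $\zeta'\ge\hat\zeta$, which gives $\zeta-\hat\zeta\ge-(\gamma R'/\nu)\one$. It follows that the convex function
$$
f(\zeta)=\sum_{q\in F}\zeta_q+\frac{2sR'}{\nu}\,\gamma(\zeta)
$$
satisfies $f(\zeta)-f(\hat\zeta)\ge\|\zeta-\hat\zeta\|_1$.

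We can evaluate $f$ in polynomial time by (T1), and its Lipschitz constant has polynomially many digits. Apply (T2) on the cube $\|\zeta\|_\infty\le R+1$ to find $\zeta$ with $\|\zeta-\hat\zeta\|_1\le\eps/8$. The elements of $y=We^\zeta+\beta$ then agree with those of $y^*$ to within a factor $e^{\eps/4}$. Evaluating $x_i=v_iy_i^{1/r}$ with relative error at most $\eps/4$ completes the computation.
\end{proof}

When $b$ has negative elements, it was remarked in \cite{G22} that even the existence of a nonnegative solution may be hard to settle. Statement 2 of Theorem \ref{main} measures the uncertainty of the maximal solution by an entrywise relative change of $b$. We can compute to any accuracy of this kind.

\begin{thm}\label{algmixed}
Let a floating-point triplet of a nonsingular $M$-tensor $\A$, a floating-point vector $b\in{\mathbb R}^n$ and $\eps=2^{-k}$, $k\ge 1$, be given. In time polynomial in $k$ and the length of the input, a deterministic algorithm does one of the following.
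\begin{enumerate}
\item It reports correctly that \eqref{Teq} has no solution.
\item It establishes that $x_{\max}(\A,b+\eps|b|)$ exists, and returns $x\ge 0$ with
$$
x_{\max}(\A,b)\le x\le x_{\max}(\A,b+\eps|b|).
$$
The first inequality is asserted whenever $x_{\max}(\A,b)$ exists.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{algpos} we may assume that $J=\{i\mid b_i<0\}$ is nonempty. Put $\theta=\eps/4$, $b_t=b+t|b|$ and $\bar y=Y(|b|)$. Note that $\bar y_i>0$ for $i\in J$. Since $T$ is convex and homogeneous, (E2) shows that $Y$ is monotone, concave and superadditive on its domain. So, if $Y(b)$ exists,
\begin{equation}\label{box}
Y(b)+\theta\bar y\le Y(b_\theta)\le2\bar y .
\end{equation}

We add a diagonal term to both sides of the equation to make the right side nonnegative. Using Theorem \ref{algpos}, choose $\omega\ge0$ with support $J$ and with $1/\theta\le\omega_i\bar y_i/b_i^-\le2/\theta$ for $i\in J$. For a nonnegative vector $\xi$ indexed by $J$, let $Z(\xi)$ be the maximal solution of
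$$
T(y)+\omega y=(1+\theta)b^++\xi b^- .
$$
This equation has the triplet $(\B,v,w+\omega)$ and a nonnegative right side. By Theorems \ref{main} and \ref{algpos}, we can round its data and compute $Z(\xi)$ to any relative accuracy. The map $Z$ is monotone and concave. On the cube $K=[\theta,4/\theta]^J$ we have $0\le Z(\xi)\le(4/\theta)\bar y$. Hence, when $\bar y_j>0$, the slope of $Z_j/\bar y_j$ in each variable lies in $[0,4/\theta^2]$ on $K$. The function
$$
V(\xi)=\max_{i\in J}\Big(\xi_i+1-\theta-\frac{\omega_iZ_i(\xi)}{b_i^-}\Big)^+
$$
is convex, and
\begin{equation}\label{viol}
T(Z(\xi))\le b_\theta+V(\xi)b^- .
\end{equation}
For each $j$ with $\bar y_j>0$, use (T2) to find a point $\xi^j\in K$ that minimizes
$$
f_j(\xi)=-\frac{Z_j(\xi)}{\bar y_j}+\frac{4}{\theta^2}V(\xi)
$$
to within $\theta$.

Suppose that $Y(b)$ exists, and put $\xi^*_i=\omega_iY(b_\theta)_i/b_i^--1+\theta$. By \eqref{box}, $\xi^*\in K$. The vector $Y(b_\theta)$ solves the equation that defines $Z(\xi^*)$. So $Z(\xi^*)\ge Y(b_\theta)$ and $V(\xi^*)=0$. Using \eqref{box} again,
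$$
f_j(\xi^j)\le f_j(\xi^*)+\theta\le-\frac{Y(b)_j}{\bar y_j}\le0 .
$$
Therefore $Z_j(\xi^j)\ge Y(b)_j$ and $V(\xi^j)\le\theta$.

The algorithm evaluates the numbers $V(\xi^j)$ accurately enough to establish either that one of them exceeds $\theta$, or that all are at most $2\theta$. In the first case it reports that there is no solution. In the second case, \eqref{viol} shows that $Y(b_{3\theta})$ exists and that $z=\max_jZ(\xi^j)$ satisfies $z\le Y(b_{3\theta})\le2\bar y$. If $Y(b)$ exists, it vanishes where $\bar y$ does, so $z\ge Y(b)$. Also $z+\theta\bar y\le Y(b_{4\theta})$. By computing $z$ to sufficient relative accuracy and rounding upward, we obtain a floating-point vector $x$ with $z\le(x/v)^r\le z+\theta\bar y$. This is the required vector.
\end{proof}

\section{Conclusion}
\label{sec4}

For a nonnegative right side, a triplet determines every element of the extremal solutions of a nonsingular $M$-tensor equation to high relative accuracy. We have found the exact worst-case amplification of errors. It is exponential in the dimension for general tensors and linear for symmetric ones. The same constants govern the maximal solution for an arbitrary right side, when the error is expressed as a change of $b$. Accuracy of both kinds can be reached in polynomial time.

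Our algorithms need the triplet as input. For a right side of mixed sign, they settle solvability only up to a relative change of $b$. They also rely on the ellipsoid method and on extended precision, so they are not meant for practical use as they stand. It remains open whether a subtraction-free iteration in fixed precision can reach the accuracy allowed by Theorem \ref{main}, at a cost per step comparable to that of Newton's method.

\end{document}
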